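# PRICE–Auc: The Sample Complexity of Optimal Auctions for Arbitrary Distribution Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight bounds on the number of samples needed to learn a revenue-optimal auction are known only for a short list of distribution families. We show that, for every dominated family of distributions of a value in $[0,1]$ and a covariate, this number is determined by a pricing problem with one buyer. The equivalence loses a factor $\log^2(1/\varepsilon)$ in the additive error $\varepsilon$, with constants that depend on neither the family nor the number $n$ of bidders. The upper bound is attained by PRICE–Auc, which converts arbitrary pricing rules into a truthful single-item auction without estimating distributions or revenues. Up to logarithmic factors, we obtain the tight bounds $nd/\varepsilon^2$ when optimal prices lie in a class of pseudo-dimension $d$, $nd/\varepsilon^{3/2}$ when conditional hazards are also monotone, and $n/\varepsilon^3$ for stochastically ordered side information. We also prove a conjecture of Feng and Jin on learning auctions for quasi-regular bidders.

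*Keywords:* Learning reductions, Minimax regret, Posted prices, Side information.

## 1 Introduction

The optimal auction of Myerson (1981) depends on the bidders' value distributions, which in practice must be learned. Cole and Roughgarden (2014) asked how many samples this requires. Their bounds were improved by Morgenstern and Roughgarden (2015), Devanur et al. (2016) and Gonczarowski and Nisan (2017). Guo et al. (2019) then obtained bounds that are tight up to logarithmic factors for four standard families, including $n/\varepsilon^2$ for values in $[0,1]$. Chen et al. (2022) treated more general feasibility constraints.

Several works move beyond these families. Devanur et al. (2016) allow the seller to observe a signal about each bidder. Feng and Jin (2024) introduce two relaxed shape constraints, extend the bound of Guo et al. (2019) to one of them, and conjecture an extension to the other. However, each family has required its own multi-bidder analysis. To our knowledge, no result identifies the sample complexity of a general family.

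The problem with one buyer is much better understood (Mohri and Muñoz Medina, 2014; Huang et al., 2018; Jin et al., 2026). In particular, Huang et al. (2018) showed that a good price can sometimes be learned from fewer samples than are needed to estimate its revenue. With covariates, a good price may be learnable even when the conditional distribution is not.

The usual multi-bidder arguments cannot exploit this, because they estimate either the distributions or the revenues of all candidate auctions. Nor is it evident that the savings survive competition. An auction compares bidders with one another, so an error about one bidder changes the prices faced by all the others. We determine what this interaction costs for an arbitrary family.

### 1.1 Contribution 1: Transfer of Regret from Prices to Auctions

Suppose that, for each bidder, we have a price for every possible cost of supplying the item, and that this price increases with the cost. These prices define a truthful auction. Theorem 1 shows that its regret is at most an absolute constant times the largest, over costs, of the summed pricing regrets. It even tolerates additional pricing regret in proportion to the number of sales. No regularity, density or margin condition is needed.

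For known distributions, the relation between auctions and monopoly pricing is due to Bulow and Roberts (1989). Alaei (2014) gives constant-factor reductions from many buyers to one. Our statement concerns vanishing regret, in the spirit of the learning reductions of Langford and Zadrozny (2005) and Balcan et al. (2008). Its main step controls the interaction between errors by letting each bidder compete with independent copies of all bidders, including herself.

### 1.2 Contribution 2: The Sample Complexity of an Arbitrary Family

Theorem 2 shows that the minimax auction regret lies between $\Lambda/24$ and, after doubling the sample, $C\Lambda\log^2(1/\Lambda)$. Here $\Lambda$ is the accuracy attainable in a one-buyer problem in which $n$ enters only as a tolerance. Thus both upper and lower bounds for auctions can be proved by studying one buyer.

Theorem 3 uses this equivalence to obtain tight rates in three models with covariates. Theorem 4 uses a comparison lemma from the same proof to settle the conjecture of Feng and Jin (2024).

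## 2 Model Formulation

One item is offered to $n$ bidders. Bidder $i$ has a private value $V_i\ge0$ and a covariate $X_i$, which lies in a standard Borel space and is observed by the seller. The pairs $(X_i,V_i)$ are independent, with laws $P_i$. Constant covariates give the classical model. Values are bounded except in Section 6.2.

An auction specifies, for each covariate profile, a possibly randomized mechanism that is dominant-strategy truthful and individually rational, with nonnegative payments. The seller incurs a known cost $c\ge0$ if the item is sold. We write $\mathrm{Prof}_c$ for expected payments minus expected cost, where the expectation includes any training data. The largest profit attainable with known laws is $\mathrm{OPT}_c$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Profit Functions and Virtual Values

For a law $P$, let $S(p\mid x)=\Pr(V\ge p\mid X=x)$, and define
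$$
\pi(s\mid x)=\sup_{p\in[0,\infty]}(p-s)S(p\mid x),\qquad \pi_P(s)=\mathbb E\,\pi(s\mid X),\qquad s\ge0 .
$$
The price $\infty$ earns zero. We abbreviate $\pi_{P_i}$ to $\pi_i$. Consider a price $p$ that depends on $X$ and on randomness independent of $(X,V)$. Its *regret at cost $s$* is
$$
\pi_P(s)-\mathbb E[(p-s)\mathbf 1(V\ge p)]\ \ge 0 .
$$

We use Myerson's theorem in the following form, applied conditionally on the covariates; see Monteiro and Svaiter (2010) for distributions without densities. Let $\Phi_i$ be the positive part of the conditional ironed virtual value of bidder $i$. These variables are bounded and independent, and for $s,p,c\ge0$,
$$
\mathbb E(\Phi_i-s)_+=\pi_i(s),\qquad
pS_i(p\mid X_i)\le \mathbb E[\Phi_i\mathbf 1(V_i\ge p)\mid X_i],\qquad
\mathrm{OPT}_c=\mathbb E(\max_i\Phi_i-c)_+ . \tag{2.1}
$$

### 2.2 The Two Learning Problems

Let $\mathcal P$ be a family of laws of $(X,V)$. An auction learner receives $m$ independent observations from each bidder's law and returns an auction. The minimax regret with at most $n$ bidders is
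$$
\mathcal A(n,m)=\max_{k\le n}\ \sup_{c\in[0,1]}\ \inf_{\text{learner}}\ \sup_{P_1,\dots,P_k\in\mathcal P}\ (\mathrm{OPT}_c-\mathrm{Prof}_c).
$$

A *pricing rule* receives $m$ observations from one law $P$ and the covariate of a new buyer $(X,V)\sim P$. It returns a possibly randomized price $\widehat p$. We call it *$\lambda$-accurate at cost $s$* if
$$
\mathbb E_P[(\widehat p-s)\mathbf 1(V\ge\widehat p)]\ \ge\ \pi_P(s+\lambda)-\lambda/n\qquad\text{for all }P\in\mathcal P. \tag{2.2}
$$
Thus the rule competes, up to $\lambda/n$, with an informed seller whose cost is higher by $\lambda$. Equivalently, its regret at cost $s+\lambda$ is at most
$$
\lambda\{\Pr(V\ge\widehat p)+1/n\}. \tag{2.3}
$$

Let $\Lambda(n,m)$ be the infimum of those $\lambda>0$ for which a $\lambda$-accurate rule exists at every $s\in[0,1]$. Rules for different costs may be unrelated. Finally, let $m_{\mathcal A}(n,\varepsilon)$ and $m_\Lambda(n,\varepsilon)$ be the smallest $m$ with $\mathcal A(n,m)\le\varepsilon$ and $\Lambda(n,m)\le\varepsilon$, respectively.

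## 3 PRICE–Auc Procedure

### 3.1 The Auction Defined by Price Schedules

A *schedule with floor $c$* is a nondecreasing function $p_i:[c,\infty)\to[0,\infty]$. It may depend on $X_i$ and on a random element $\xi_i$, which represents training data and randomization.

Fix $\eta>0$, and draw $U_1,\dots,U_n$ uniformly from $[0,1]$, independently of each other and of everything else. A bid $b$ of bidder $i$ receives the score
$$
\Psi_i(b)=\begin{cases}\sup\{s\ge c:p_i(s)\le b\}+\eta U_i,& b\ge p_i(c),\\ c,& b<p_i(c).\end{cases}
$$
A bidder wins if her score strictly exceeds $c$ and all other scores. She pays the infimum of her winning bids. Scores are nondecreasing in bids, so this *schedule auction* is truthful and individually rational. For step schedules it is a version of the $t$-level auction of Morgenstern and Roughgarden (2015).

### 3.2 Schedules from Arbitrary Pricing Rules

Suppose that values lie in $[0,1]$ and that $\lambda$-accurate rules are available for some $\lambda\le1/2$. Put
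$$
J=\lceil1/\lambda\rceil,\qquad L=12\log(1/\lambda),\qquad s_j=c+j\lambda .
$$
For $j=1,\dots,J$, *rule $j$* is the rule for cost $s_j-\lambda$. If this cost exceeds one, rule $j$ returns $\infty$. PRICE–Auc uses $2m+1$ observations per bidder, in three steps.

*Step 1: selecting the floor.* For each bidder, train every rule on her first $m$ observations and offer the resulting price to observation $m+1$. Let $Y_j$ be the number of bidders for whom the price of rule $j$ is accepted. Let $j_0$ be the largest $j$ with $Y_j\ge L$, or $j_0=1$ if there is none.

*Step 2: ordering the prices.* Retrain the rules on the last $m$ observations, and let $\widehat p_{ij}$ be the price of rule $j$ at $X_i$. Arrange $j_0+1,\dots,J$ in a balanced binary search tree and insert $j_0$ as a leaf. Proceeding from the root, obtain $p_{ij}$ by clipping $\widehat p_{ij}$ to the interval
$$
\Big[\max_{l<j}p_{il},\ \min_{l>j}p_{il}\Big],
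$$
where $l$ ranges over the ancestors of $j$. An empty maximum is $0$ and an empty minimum is $\infty$. These intervals are nonempty by induction. Comparing two nodes with their lowest common ancestor shows that $p_{ij}$ is nondecreasing in $j$.

*Step 3: running the auction.* Set $p_i(s)=p_{ij}$ on $[s_j,s_{j+1})$, and $p_i(s)=\infty$ for $s\ge s_{J+1}$. Run the schedule auction with floor $s_{j_0}$ and $\eta=\lambda$.

As in tree reductions for classification (Beygelzimer et al., 2009), each final price inherits errors only along one short path. Step 1 ensures that a rule with many sales, for which (2.3) permits a large error, cannot overrule another rule.

## 4 Regret Theory for the Schedule Auction

### 4.1 Assumptions

Let $R_i(s)$ be the regret of $p_i(s)$ at cost $s$. Let $N(s)=\sum_i\Pr\{V_i\ge p_i(s)\}$ be the expected number of sales when every bidder is offered her price for cost $s$.

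**A1.** The triples $(X_i,V_i,\xi_i)$ are independent across bidders, $\xi_i$ is independent of $(X_i,V_i)$, and the values are bounded.

**A2.** The schedules are jointly measurable in $(s,X_i,\xi_i)$ and equal $\infty$ above some deterministic level.

Neither the bound in A1 nor the level in A2 enters the result.

### 4.2 Main Result

The proof is in Appendix A.

**Theorem 1.** *Assume A1–A2, and suppose that*
$$
\sum_{i=1}^nR_i(s)\le\lambda\{1+N(s)\}\qquad\text{for all }s\ge c. \tag{4.1}
$$
*Then the schedule auction with floor $c$ and $0<\eta\le\lambda$ satisfies $\mathrm{OPT}_c-\mathrm{Prof}_c\le C\lambda$.*

Condition (4.1) concerns expected regret at each fixed cost. It requires no uniform convergence over costs. The proof expands the auction regret into pricing regrets evaluated at the competing scores, plus a remainder. The remainder is of second order in the difference between the laws of the scores and of the virtual values, and it is in turn bounded by the pricing regrets.

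## 5 Sample Complexity of an Arbitrary Family

### 5.1 Additional Assumptions

**A3.** Under every $P\in\mathcal P$, the value lies in $[0,1]$.

**A4.** The family $\mathcal P$ is dominated by a $\sigma$-finite measure.

A4 is used only to apply a minimax theorem in the lower bound. If it fails, that bound can be applied to any dominated subfamily.

### 5.2 Equivalence of Auctions and Pricing

The proof is in Appendix B.

**Theorem 2.** *Assume A3, and let $n,m\ge1$.*

*(i) Under A4, $\mathcal A(n,m)\ge\Lambda(n,m)/24$.*

*(ii) If $\Lambda(n,m)<\lambda\le1/2$, then $\mathcal A(n,2m+1)\le C\lambda\log^2(1/\lambda)$, and PRICE–Auc attains this bound.*

*(iii) If $\lambda$-accurate rules can be chosen for all costs so that their prices are nondecreasing in the cost and jointly measurable, then $\mathcal A(n,m)\le C\lambda$.*

Consequently, under A3–A4 and for $\varepsilon\le1/2$,
$$
m_\Lambda(n,24\varepsilon)\ \le\ m_{\mathcal A}(n,\varepsilon)\ \le\ 2\,m_\Lambda\!\left(n,\frac{\varepsilon}{C\log^2(1/\varepsilon)}\right)+1 .
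$$

In the proof of (i), the cost can be replaced by a bidder with known value $c$, and absent bidders by bidders with value zero. Hence, when constant values are allowed, (i) also applies to the problem with zero cost and exactly $n+1$ bidders.

## 6 Applications

The proofs are in Appendix C.

### 6.1 Auctions with Covariates

Let $\mathcal H$ be a class of functions from covariates to $[0,1]$, subject to the usual measurability conventions. Its pseudo-dimension is the VC dimension of the sets $\{(x,t):h(x)>t\}$. We say that $\mathcal H$ *realizes* $\mathcal P$ if
$$
\sup_{h\in\mathcal H}\mathbb E_P[(h(X)-s)_+\mathbf 1\{V\ge h(X)\}]=\pi_P(s)\qquad\text{for all }P\in\mathcal P,\ s\in[0,1].
$$
This restricts the optimal prices and leaves the conditional distributions otherwise free. We say that $P$ has *monotone hazards* if every $S(\cdot\mid x)$ is log-concave on $[0,\infty)$, which allows an atom at the top of the support. Below, $\widetilde O$ hides powers of $\log(n/\varepsilon)$.

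**Theorem 3.** *Assume A3, and let $\varepsilon$ be smaller than a suitable absolute constant.*

*(a) If a class of pseudo-dimension $d\ge1$ realizes $\mathcal P$, then $m_{\mathcal A}(n,\varepsilon)=\widetilde O(nd/\varepsilon^2)$.*

*(b) If, in addition, every $P\in\mathcal P$ has monotone hazards, then $m_{\mathcal A}(n,\varepsilon)=\widetilde O(nd/\varepsilon^{3/2})$.*

*(c) If $X$ is real and $S(p\mid x)$ is nondecreasing in $x$ for every $p$ and every $P\in\mathcal P$, then $m_{\mathcal A}(n,\varepsilon)=\widetilde O(n/\varepsilon^3)$.*

*In each case, and for every $d$, some family satisfying the hypotheses has a matching lower bound without logarithmic factors.*

For comparison, an auction with $1/\varepsilon$ levels uses $n/\varepsilon$ functions from $\mathcal H$, so the standard uniform convergence bound for such auctions has order $nd/\varepsilon^3$. Part (a) removes the factor for the number of levels. Part (b) shows that the exponent $3/2$, found by Huang et al. (2018) for one buyer, persists with both covariates and competition. The ordering in (c) is that of Devanur et al. (2016). Their bounds concern multiplicative error for a priori identical bidders and are not directly comparable with ours.

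### 6.2 Quasi-Regular Bidders

Here there are no covariates, $c=0$, and values may be unbounded. Feng and Jin (2024) call a distribution *quasi-regular* if the mean virtual value conditional on $V\le v$ is nondecreasing in $v$. We use only the resulting property that
$$
p\mapsto \frac{pS(p)}{1-S(p)}\quad\text{is nonincreasing on }\{p:S(p)<1\}. \tag{6.1}
$$
They conjecture that the bound $\widetilde O(n/\varepsilon^3)$ of Guo et al. (2019) for regular bidders extends to this larger family.

**Theorem 4.** *Suppose that every bidder satisfies (6.1). If $0<\varepsilon\le1/2$ and $m\ge9n\varepsilon^{-3}\log(2mn/\delta)$, then, with probability at least $1-\delta$, the dominated empirical Myerson auction of Guo et al. (2019) has revenue at least $(1-12\varepsilon)\mathrm{OPT}_0$.*

This is tight up to the logarithm, by their lower bound $\Omega(n/\varepsilon^3)$ for regular bidders.

## 7 Discussion

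For an arbitrary family, the statistical effect of competition is captured by the tolerance $\lambda/n$ in (2.2). The characterization concerns one item, independent bidders and additive error. It leaves a factor $\log^2(1/\varepsilon)$ in the error, which arises only from ordering the prices, and we do not know whether this factor is necessary. Theorem 4 treats multiplicative error for one family. A multiplicative characterization for all families, and an extension to several items, remain open.

# Supplementary File

## A Proofs for Section 4

Write $\Psi_i=\Psi_i(V_i)$. The pairs $(\Phi_i,\Psi_i)$ are bounded and independent, and $\Psi_i$ has no atom in $(c,\infty)$. For $s\ge c$, define
$$
q_i=\Pr(\Phi_i>s),\qquad \widetilde q_i=\Pr(\Psi_i>s),\qquad a_i=q_i-\widetilde q_i,
$$
$$
Q=\sum_iq_i,\qquad \widetilde Q=\sum_i\widetilde q_i,\qquad T=Q+\widetilde Q,\qquad B=\sum_ia_i^2+\Big(\sum_ia_i\Big)^2 .
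$$
All of these are functions of $s$. Also define
$$
r_i(s)=\mathbb E[(\Phi_i-s)_+-(\Phi_i-s)\mathbf 1(\Psi_i>s)]\ \ge0 .
$$

The first lemma accounts for the random perturbation of the scores. Let $p_i^\circ(s)=p_i\{c\vee(s-\eta U_i)\}$, and let $R_i^\circ(s)$ be its regret at cost $s$.

**Lemma 1.** *Under the conditions of Theorem 1, for every $s\ge c$, the events $\{\Psi_i>s\}$ and $\{V_i\ge p_i^\circ(s)\}$ agree almost surely, and $\Psi_i(b)>s$ implies $b\ge p_i^\circ(s)$. Moreover,*
$$
\sum_ir_i(s)\le\sum_iR_i^\circ(s)\le2\lambda\{1+\widetilde Q(s)\}. \tag{A.1}
$$

*Proof.* If $\Psi_i(b)>s$, then $p_i(s')\le b$ for some $s'\ge c$ with $s'>s-\eta U_i$. Hence $b\ge p_i^\circ(s)$. Conversely, $V_i\ge p_i^\circ(s)$ implies $V_i\ge p_i(c)$ and $\Psi_i\ge s$. The event $\{V_i\ge p_i(c),\ \Psi_i=s\}$ is null because of $U_i$.

The second relation in (2.1), applied conditionally on $(X_i,\xi_i,U_i)$, now gives $r_i\le R_i^\circ$.

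For $u\in[0,1]$ put $s_u=c\vee(s-\eta u)$. Since $\pi_i$ is nonincreasing, the regret of $p_i(s_u)$ at cost $s$ is at most $R_i(s_u)+\eta\Pr\{V_i\ge p_i(s_u)\}$. Sum over $i$, apply (4.1), and integrate over $u$, using $\int_0^1N(s_u)\,du=\widetilde Q(s)$. ∎

The next lemma identifies the remainder in the expansion of the regret. Put
$$
\rho=\prod_i(1-\widetilde q_i)-\prod_i(1-q_i)-\sum_ia_i\prod_{j\ne i}(1-\widetilde q_j).
$$

**Lemma 2.** *Let $t\ge c$ and $\tau_i=t\vee\max_{j\ne i}\Psi_j$. Then*
$$
\mathbb E(\max_i\Phi_i-t)_+-\sum_i\mathbb E\big[\pi_i(\tau_i)+(\tau_i-t)\mathbf 1(\Psi_i>\tau_i)\big]=\int_t^\infty\rho(s)\,ds .
$$

*Proof.* The first term equals $\int_t^\infty\{1-\prod_i(1-q_i)\}\,ds$. Since $\pi_i(y)=\int_y^\infty q_i\,ds$,
$$
\mathbb E\,\pi_i(\tau_i)=\int_t^\infty q_i\prod_{j\ne i}(1-\widetilde q_j)\,ds .
$$
Almost surely there are no ties above $t$. Hence $\sum_i(\tau_i-t)\mathbf 1(\Psi_i>\tau_i)$ is the length of the set of $s>t$ that are exceeded by at least two scores. Its mean is
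$$
\int_t^\infty\Big\{1-\prod_i(1-\widetilde q_i)-\sum_i\widetilde q_i\prod_{j\ne i}(1-\widetilde q_j)\Big\}\,ds .
$$
Combining the three expressions gives the result. ∎

The following lemma is the central step. It bounds the quadratic quantity $B$ by a quantity that is linear in $\lambda$.

**Lemma 3.** *Under the conditions of Theorem 1, for every $t\ge c$,*
$$
\int_t^\infty B(s)\,ds\le8\lambda\{1+\widetilde Q(t)\}T(t).
$$

*Proof.* Fix $i$ and $j$, possibly equal. Take independent copies of $(\Phi_i,\Psi_i)$ and $(\Phi_j,\Psi_j)$, and label them $1$ and $2$. With $\tau_1=t\vee\Psi_2$ and $\tau_2=t\vee\Psi_1$, let
$$
W=(\Phi_1\vee\Phi_2-t)_+-\sum_{l=1}^2(\Phi_l-t)\mathbf 1(\Psi_l>\tau_l).
$$
At most one indicator is nonzero, so $W\ge0$. By independence, the $l$th summand has mean
$$
\mathbb E[\pi_l(\tau_l)-r_l(\tau_l)+(\tau_l-t)\mathbf 1(\Psi_l>\tau_l)].
$$
For two bidders, $\rho=-a_1a_2$. Lemma 2 therefore gives
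$$
\mathbb EW=\mathbb E\,r_1(\tau_1)+\mathbb E\,r_2(\tau_2)-\int_t^\infty a_1a_2\,ds . \tag{A.2}
$$

Let $E_l=\{\Phi_l\le t,\ \Psi_l\le t\}$ and $W_l=(\Phi_l-t)_+-(\Phi_l-t)\mathbf 1(\Psi_l>t)$. On $E_2$ we have $W=W_1$ and $W_2=0$, and symmetrically on $E_1$. Thus $W\ge W_1\mathbf 1_{E_2}+W_2\mathbf 1_{E_1}$, and
$$
\mathbb EW\ge r_1(t)\{1-q_2(t)-\widetilde q_2(t)\}+r_2(t)\{1-q_1(t)-\widetilde q_1(t)\}.
$$
Also,
$$
\mathbb E\,r_1(\tau_1)=r_1(t)\{1-\widetilde q_2(t)\}+\mathbb E[r_1(\Psi_2)\mathbf 1(\Psi_2>t)],
$$
and symmetrically for $r_2$. Substituting in (A.2) and restoring the labels,
$$
\int_t^\infty a_ia_j\,ds\le b_{ij}+b_{ji},\qquad b_{ij}=\mathbb E[r_i(\Psi_j)\mathbf 1(\Psi_j>t)]+r_i(t)q_j(t)\ge0 .
$$

Since $B=\sum_{i,j}\{1+\mathbf 1(i=j)\}a_ia_j$, we obtain $\int_t^\infty B\,ds\le4\sum_{i,j}b_{ij}$. By (A.1) and the monotonicity of $\widetilde Q$,
$$
\sum_ib_{ij}\le2\lambda\{1+\widetilde Q(t)\}\{\widetilde q_j(t)+q_j(t)\}.
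$$
Summing over $j$ completes the proof. ∎

We next compare $\rho$ with $B$. The probability that at most one score exceeds $s$ is
$$
\prod_i(1-\widetilde q_i)+\sum_i\widetilde q_i\prod_{j\ne i}(1-\widetilde q_j)\ \le\ (1+e\widetilde Q)e^{-\widetilde Q}. \tag{A.3}
$$

**Lemma 4.** *For every $s\ge c$, $\ \rho\le Ce^{-\widetilde Q/8}B/(1+T)^2$.*

*Proof.* For $n=1$ we have $\rho=0$, so let $n\ge2$. Suppose first that $|Q-\widetilde Q|\ge(1+T)/2$. Then $B\ge(1+T)^2/4$. Since $\rho$ is at most the left side of (A.3), the claim follows.

Otherwise $\min(Q,\widetilde Q)\ge(T-1)/4$. Apply Taylor's theorem to $u\mapsto\prod_k(1-\widetilde q_k-ua_k)$. For some $u\in(0,1)$,
$$
2\rho=-\sum_{i\ne j}a_ia_jw_{ij},\qquad w_{ij}=\prod_{k\ne i,j}y_k,\qquad y_k=1-\widetilde q_k-ua_k\in[0,1].
$$
Put $z=\sum_k(1-y_k)$ and $w=e^{2-z}$. Then $(T-1)/4\le z\le T$ and $w_{ij}\le w$.

We bound this quadratic form for arbitrary $y\in[0,1]^n$. By continuity we may assume that all $y_k>0$, and by relabeling that $y_1$ is the smallest. The terms that do not involve index $1$ satisfy
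$$
-\sum_{i\ne j;\ i,j>1}a_ia_jw_{ij}
=\Big(\prod_ky_k\Big)\Big\{\sum_{i>1}\frac{a_i^2}{y_i^2}-\Big(\sum_{i>1}\frac{a_i}{y_i}\Big)^2\Big\}
\le\sum_{i>1}a_i^2\,w_{1i}\frac{y_1}{y_i}\le wB .
$$
For the other terms, write $w_{1j}=\prod_{k>1}y_k+(1-y_j)w_{1j}$. We have $\prod_{k>1}y_k\le w$, $|a_j|\le\sqrt B$ and $|\sum_{j>1}a_j|\le2\sqrt B$. Therefore
$$
2\Big|a_1\sum_{j>1}a_jw_{1j}\Big|\le2w(2+z)B .
$$
It follows that
$$
2\rho\le(5+2T)e^{2-(T-1)/4}B\le Ce^{-T/8}B/(1+T)^2 .
$$
Since $T\ge\widetilde Q$, the claim follows. ∎

*Proof of Theorem 1.* Let $\tau_i=c\vee\max_{j\ne i}\Psi_j$, which is independent of $(X_i,V_i,\xi_i,U_i)$. Bidder $i$ wins when $\Psi_i>\tau_i$, and by Lemma 1 she then pays at least $p_i^\circ(\tau_i)$. Hence
$$
\mathrm{Prof}_c\ge\sum_i\mathbb E\big[\pi_i(\tau_i)-R_i^\circ(\tau_i)+(\tau_i-c)\mathbf 1(\Psi_i>\tau_i)\big].
$$
By (2.1) and Lemma 2,
$$
\mathrm{OPT}_c-\mathrm{Prof}_c\le\sum_i\mathbb E\,R_i^\circ(\tau_i)+\int_c^\infty\rho(s)\,ds . \tag{A.4}
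$$

Consider the first term. Let $M_1\ge M_2$ be the two largest of $c,\Psi_1,\dots,\Psi_n$. Each $\tau_i$ equals $M_1$ or $M_2$, and $R_i^\circ\ge0$. By (A.1),
$$
\sum_iR_i^\circ(\tau_i)\le\sum_iR_i^\circ(M_1)+\sum_iR_i^\circ(M_2)\le4\lambda\{1+\widetilde Q(M_2)\}.
$$
The function $\widetilde Q$ is continuous and nonincreasing on $[c,\infty)$, and it eventually vanishes. For $0<y<\widetilde Q(c)$, choose $s$ with $\widetilde Q(s)=y$. If $\widetilde Q(M_2)>y$, then $M_2<s$, so at most one score exceeds $s$. By (A.3),
$$
\mathbb E\,\widetilde Q(M_2)\le\int_0^\infty(1+ey)e^{-y}\,dy=1+e .
$$
Thus the first term in (A.4) is at most $C\lambda$.

For the second term, partition $[c,\infty)$ into the sets
$$
I_{jk}=\{s:\ 2^j\le1+\widetilde Q(s)<2^{j+1},\ \ 2^k\le1+T(s)<2^{k+1}\},\qquad j,k\ge0 .
$$
Applying Lemma 3 at points of $I_{jk}$ that approach its infimum gives $\int_{I_{jk}}B\,ds\le32\lambda2^{j+k}$. By Lemma 4,
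$$
\int_c^\infty\rho\,ds\le C\lambda\sum_{j,k\ge0}2^{j+k}\,4^{-k}\,e^{-(2^j-1)/8}\le C\lambda .\qquad∎
$$

## B Proofs for Section 5

We begin with a replacement identity of Lindeberg type.

**Lemma 5.** *Let $Z_1,\dots,Z_k,Z_1',\dots,Z_k'$ be independent and bounded. Put*
$$
g_i(s)=\mathbb E(Z_i-s)_+-\mathbb E(Z_i'-s)_+,\qquad \tau_i=\max(c,Z_1',\dots,Z_{i-1}',Z_{i+1},\dots,Z_k).
$$
*Then*
$$
\mathbb E(\max_iZ_i-c)_+-\mathbb E(\max_iZ_i'-c)_+=\sum_i\mathbb E\,g_i(\tau_i).
$$

*Proof.* By independence, $\mathbb E\,g_i(\tau_i)=\mathbb E(\tau_i\vee Z_i)-\mathbb E(\tau_i\vee Z_i')$. These differences telescope. ∎

The next lemma bounds the effect of clipping. Fix a bidder and her covariate $x$, and put $\ell(s,p)=\pi(s\mid x)-(p-s)S(p\mid x)\ge0$.

**Lemma 6.** *In Step 2 of PRICE–Auc, $\ell(s_j,p_{ij})\le\sum_l\ell(s_l,\widehat p_{il})$, where $l$ ranges over $j$ and its ancestors.*

*Proof.* We use induction from the root. The claim is immediate if $p_{ij}=\widehat p_{ij}$. Otherwise $p_{ij}=p_{il}$ for an ancestor $l$ such that either $l<j$ and $p_{il}>\widehat p_{ij}$, or $l>j$ and $p_{il}<\widehat p_{ij}$. In both cases,
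$$
\kappa=(s_j-s_l)\{S(\widehat p_{ij}\mid x)-S(p_{il}\mid x)\}\ge0 .
$$
Therefore
$$
\ell(s_j,p_{il})-\ell(s_j,\widehat p_{ij})=\ell(s_l,p_{il})-\ell(s_l,\widehat p_{ij})-\kappa\le\ell(s_l,p_{il}),
$$
and the induction hypothesis applies to $l$. ∎

*Proof of Theorem 2(i).* Write $r=\mathcal A(n,m)$, and fix $w>8r$.

Take a finitely supported prior on $\mathcal P$. Draw $P$ from it, and then draw a sample $\mathcal D$ of size $m$ and a new pair $(X,V)$ from $P$. Let $Z$ be the virtual value in (2.1) when the covariate is taken to be $(P,X)$, and let $Z'$ be the virtual value when it is taken to be $(\mathcal D,X)$. Put
$$
\pi(s)=\mathbb E(Z-s)_+,\quad \bar\pi(s)=\mathbb E(Z'-s)_+,\quad q(s)=\Pr(Z>s),\quad \bar q(s)=\Pr(Z'>s).
$$
Then $\pi(s)$ is the prior mean of $\pi_P(s)$, and $\bar\pi(s)$ is the supremum of the prior mean profit over pricing rules. In particular, $\pi\ge\bar\pi$.

Draw the laws of $k\le n$ bidders independently from the prior. Any learner then defines an auction for independent bidders with covariates $(\mathcal D_i,X_i)$. By (2.1), its mean profit is at most $\mathbb E(\max_{i\le k}Z_i'-c)_+$, where the $Z'_i$ are independent copies of $Z'$. Likewise, the mean of $\mathrm{OPT}_c$ is $\mathbb E(\max_{i\le k}Z_i-c)_+$. Thus, for every $c\ge0$,
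$$
0\le\Gamma_k(c):=\int_c^\infty\{(1-\bar q)^k-(1-q)^k\}\,ds\le r . \tag{B.1}
$$
The left inequality follows from Lemma 5, and $\Gamma_k(c)=0$ for $c>1$.

We claim that
$$
\bar\pi(s)\ge\pi(s+2w)-2r/n\qquad\text{for all }s\ge0. \tag{B.2}
$$
Put $t=s+w$, $u=s+2w$ and $\theta=\max\{q(u),\bar q(t)\}$. Let $k=\min\{n,\lceil1/(2\theta)\rceil\}$, with $k=n$ if $\theta=0$. Then $(k-1)\theta\le1/2$. In Lemma 5 with $c=u$, each $\tau_i$ therefore equals $u$ with probability at least $1/2$. Since $\pi\ge\bar\pi$, this gives $k\{\pi(u)-\bar\pi(u)\}/2\le r$. Also $\bar\pi(s)-\bar\pi(u)\ge w\bar q(t)$. Hence
$$
\pi(u)-\bar\pi(s)\le2r/k-w\bar q(t). \tag{B.3}
$$

If $k=n$, this proves (B.2). Otherwise $k\theta\ge1/2$. If in addition $\bar q(t)\ge\theta/2$, the right side of (B.3) is at most $4r\theta-w\theta/2\le0$, and (B.2) again holds.

In the remaining case, $q\ge\theta$ and $\bar q\le\theta/2$ throughout $[t,u]$. On this interval,
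$$
(1-\bar q)^k-(1-q)^k\ge(1-\theta/2)^k-(1-\theta)^k\ge\frac{k\theta}2(1-\theta)^{k-1}\ge\frac18 .
$$
Then $\Gamma_k(t)\ge w/8+\Gamma_k(u)>r$, contradicting (B.1). This proves (B.2).

It remains to pass from priors to a single rule. Fix $s\in[0,1]$ and the finite grid $G=\{s,s+w,s+2w,\dots\}\cap[0,1]$. Given any rule, round prices in $[s+w,1]$ down to $G$ and replace all other prices by $s$. The new profit at cost $s$ is at least the old profit at cost $s+w$. By (B.2), for every finitely supported prior, the supremum over $G$-valued rules of the prior mean of
$$
\mathbb E_P[(\widehat p-s)\mathbf 1(V\ge\widehat p)]-\pi_P(s+3w) \tag{B.4}
$$
is at least $-2r/n$.

By A4, a probability measure $\nu$ dominates $\mathcal P$. Let $\nu_X$ be its covariate marginal. The randomized $G$-valued rules form a convex, weak-* compact subset of $L^\infty(\nu^m\otimes\nu_X)^G$, on which (B.4) is affine and continuous. The theorem of Fan (1953) gives $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous on a compact convex set in its first argument, and convex in its second. Hence one rule makes (B.4) at least $-2r/n$ for all $P\in\mathcal P$.

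This rule is $3w$-accurate at cost $s$. Letting $w\downarrow8r$ gives $\Lambda(n,m)\le24r$. ∎

*Proof of Theorem 2(ii).* Condition (2.2) weakens as $\lambda$ increases, so $\lambda$-accurate rules exist. Consider any $k\le n$ bidders, and put $\mu_j=\sum_i\Pr(V_i\ge\widehat p_{ij})$. By (2.3), the total regret of the prices $\widehat p_{ij}$ at cost $s_j$ is at most $\lambda(1+\mu_j)$.

Each $Y_j$ is a sum of independent Bernoulli variables, and $\mathbb EY_j=\mu_j$. Chernoff's bounds give $\Pr(Y_j<L)\le e^{-L/4}$ if $\mu_j>2L$, and $\Pr(Y_j\ge L)\le e^{-L/6}$ if $\mu_j<L/2$. Outside an event of probability at most $J\lambda^2\le2\lambda$, we therefore have
$$
\mu_j\le2L\ \text{ for all }j>j_0,\qquad\text{and either }j_0=1\text{ or }\mu_{j_0}\ge L/2. \tag{B.5}
$$
The regret is always at most $2$, so the exceptional event contributes at most $4\lambda$. Condition on an outcome of Step 1 that satisfies (B.5). The remaining data are independent of that step, so A1–A2 hold.

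Each path from the root contains at most $K=\log_2J+2$ nodes, and $j_0$ is an ancestor of no node. Moreover, $p_{ij_0}\le\widehat p_{ij_0}$, so $N(s_{j_0})\ge\mu_{j_0}$. Lemma 6 gives, for every $j\ge j_0$,
$$
\sum_iR_i(s_j)\le K\lambda(1+2L)+\lambda\{1+N(s_j)\}.
$$
For $s\in[s_j,s_{j+1})$, we have $N(s)=N(s_j)$, and the total regret is larger by at most $\lambda N(s)$. For $s\ge s_{J+1}>1$, it is zero. Thus (4.1) holds with floor $c_0=s_{j_0}$ and with $\lambda$ replaced by
$$
\lambda_1=\lambda\{K(1+2L)+2\}\le C\lambda\log^2(1/\lambda).
$$

Theorem 1 gives $\mathrm{Prof}_{c_0}\ge\mathrm{OPT}_{c_0}-C\lambda_1$. We also have
$$
\mathrm{Prof}_c=\mathrm{Prof}_{c_0}+(c_0-c)\Pr(\text{sale}),\qquad \mathrm{OPT}_c\le\mathrm{OPT}_{c_0}+c_0-c .
$$
Consequently,
$$
\mathrm{OPT}_c-\mathrm{Prof}_c\le C\lambda_1+(c_0-c)\Pr(\text{no sale}).
$$
If $j_0=1$, the last term is at most $\lambda$. Otherwise $c_0-c\le2$ and $\Pr(\text{no sale})\le e^{-N(c_0)}\le e^{-L/2}\le\lambda$. ∎

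*Proof of Theorem 2(iii).* For $s\in[c+\lambda,1+\lambda]$, let $p_i(s)$ be the price of the rule for cost $s-\lambda$. Let $p_i(s)=\infty$ for larger $s$. By (2.3), condition (4.1) holds with floor $c+\lambda$. Hence
$$
\mathrm{Prof}_c\ge\mathrm{Prof}_{c+\lambda}\ge\mathrm{OPT}_{c+\lambda}-C\lambda\ge\mathrm{OPT}_c-(C+1)\lambda .\qquad∎
$$

## C Proofs for Section 6

We use the following result of Li et al. (2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions with pseudo-dimension at most $d$, and let $0<\alpha,\nu,\delta\le1/2$. Write $P_m$ for the empirical measure. If
$$
m\ge C\alpha^{-2}\nu^{-1}\{d\log(1/\nu)+\log(1/\delta)\},
$$
then, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $|P_mf-Pf|\le\alpha(P_mf+Pf+\nu)$. On that event,
$$
|P_mf-Pf|\le4\alpha(Pf+\nu). \tag{C.1}
$$

For a fixed cost $s$, put
$$
f_h(x,v)=(h(x)-s)_+\mathbf 1\{v\ge h(x)\},\qquad \mathcal E(h)=\pi_P(s)-Pf_h .
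$$
The price $h(X)\vee s$ earns $Pf_h$.

**Lemma 7.** *Assume A3. Let $\mathcal H$ have pseudo-dimension at most $d$, where $d\ge1$, and let $\lambda\le1/4$. Then $\Lambda(n,m)\le C\lambda$ under either of the following conditions.*

*(i) $m\ge Cnd\lambda^{-2}\log(n/\lambda)$, and $\inf_h\mathcal E(h)\le\lambda\{\pi_P(s)+1/n\}$ for all $P$ and $s$.*

*(ii) $m\ge Cnd\lambda^{-3/2}\log(n/\lambda)$, $\mathcal H$ realizes $\mathcal P$, and every $P\in\mathcal P$ has monotone hazards.*

*Proof.* For $t\ge0$, we have $f_h(x,v)>t$ exactly when $s+t<h(x)\le v$. By Sauer's lemma, these sets induce at most $(eM/d)^{2d}$ labelings of $M\ge d$ points. Hence $\{f_h\}$ has pseudo-dimension at most $Cd$.

Let $\widehat h$ maximize $P_mf_h$ to within $\lambda/n$. We show that, with probability at least $1-\lambda/n$,
$$
\mathcal E(\widehat h)\le C\lambda\{\pi_P(s)+1/n\}. \tag{C.2}
$$
This suffices. Indeed, $\mathcal E\le1$, so (C.2) then holds in expectation with a larger constant. Under A3 we also have $\pi_P(s+y)\le(1-y)_+\pi_P(s)$ for $y\ge0$. The price $\widehat h(X)\vee s$, whose profit is nonnegative, is therefore $C\lambda$-accurate.

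Under (i), apply (C.1) with $\alpha=\lambda$ and $\nu=1/(2n)$. Since $Pf_h\le\pi_P(s)$, (C.2) follows.

Under (ii), fix $x$, omit it from $S$, and write $\pi_x=\pi(s\mid x)$. If $\pi_x=0$, put $p^*=s$; all prices $p\ge s$ then earn zero almost surely. Otherwise let $p^*>s$ be the maximizer of $(p-s)S(p)$. It exists by upper semicontinuity and is unique by strict log-concavity. For $p\ge s$, put
$$
y=\frac{p-s}{p^*-s},\qquad z=\frac{S(p)}{S(p^*)},\qquad D=1-yz\in[0,1].
$$
Suppose that $z>0$. Comparing $p^*$ with $p^*+u(p-p^*)$ and using log-concavity gives
$$
\log\{1+u(y-1)\}+u\log z\le0,\qquad 0<u<1 .
$$
Dividing by $u$ and letting $u\downarrow0$ yields $y\le1-\log z$. Thus $z\le e$ and
$$
D\ge1-z+z\log z\ge(z-1)^2/6 .
$$
The bound $D\ge(z-1)^2/6$ also holds when $z=0$.

Consider the mean absolute difference between the realized profits of $p$ and $p^*$. It equals $\pi_x\{z(y-1)+1-z\}$ if $p\ge p^*$, and $\pi_x\{1-y+y(z-1)\}$ otherwise. In either case it is at most
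$$
\pi_x(D+2|z-1|)\le6\pi_x\sqrt D .
$$
Let $f^*$ be the realized profit of $p^*(X)$, and put $g_h=f^*-f_h$. Then $Pg_h=\mathcal E(h)$. Integrating over $x$ and applying Cauchy–Schwarz gives
$$
P|g_h|\le6\{\pi_P(s)\mathcal E(h)\}^{1/2}.
$$

Subtracting a fixed function and applying a monotone map do not increase the pseudo-dimension. We may therefore apply (C.1) to the positive and negative parts of $g_h$, with $\alpha=\sqrt\lambda$ and $\nu=\sqrt\lambda/n$. For all $h$,
$$
|P_mg_h-\mathcal E(h)|\le C\{\lambda\pi_P(s)\mathcal E(h)\}^{1/2}+C\lambda/n\le\tfrac12\mathcal E(h)+C\lambda\{\pi_P(s)+1/n\}.
$$
Comparing $\widehat h$ with an $h$ that satisfies $\mathcal E(h)\le\lambda/n$ proves (C.2). ∎

All three lower bounds follow from one application of Assouad's method.

**Lemma 8.** *For $j=1,\dots,d$, let $F_j^+$ and $F_j^-$ be distributions on $[0,1]$ with $\mathrm{KL}(F_j^+\Vert F_j^-)\le\kappa$. Suppose that every price has regret at least $\Delta$, at cost zero, under at least one of the two. For $\sigma\in\{+,-\}^d$, define $P_\sigma$ as follows. For each $j\ge1$, $X=j$ with probability $1/(nd)$, and then $V\sim F_j^{\sigma_j}$. With the remaining probability, $X=V=0$. If $m\kappa\le nd/2$, then the family $\{P_\sigma\}$ has $\mathcal A(n,m)\ge\Delta/192$.*

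*Proof.* If two sign vectors differ only at $j$, the laws of the samples have divergence at most $m\kappa/(nd)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, the price that any rule offers at $X=j$ thus has regret at least $\Delta$ with probability at least $1/4$. The mean regret of the rule is at least $\Delta/(4n)$.

On the other hand, $\pi_{P_\sigma}(0)-\pi_{P_\sigma}(\lambda)\le\lambda/n$. A $\lambda$-accurate rule at cost zero therefore has regret at most $2\lambda/n$. Hence $\Lambda(n,m)\ge\Delta/8$, and Theorem 2(i) applies. ∎

*Proof of Theorem 3.* The upper bounds in (a) and (b) follow from Lemma 7 and Theorem 2(ii), with $\lambda=\varepsilon/\{C\log^2(1/\varepsilon)\}$.

For the upper bound in (c), let $\mathcal H$ consist of the functions that are constant on each of at most
$$
K=1+\lceil\lambda^{-1}\log(n/\lambda)\rceil
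$$
intervals partitioning the line. Its pseudo-dimension is less than $2K$. Indeed, sort $2K$ points $(x,t)$ by $x$ and group them into consecutive pairs. Each pair has a labeling that no constant realizes, and these labelings together require $K$ jumps.

Since $\pi(s\mid x)$ is nondecreasing in $x$, the sets
$$
I_l=\{x:(1-\lambda)^{l+1}<\pi(s\mid x)\le(1-\lambda)^l\},\qquad 0\le l\le K-2,
$$
are intervals. The remaining covariates form an interval that contributes at most $\lambda/n$ to $\pi_P(s)$. In each nonempty $I_l$, choose $x_l$ such that $\Pr(X\in I_l,\ X<x_l)$ is arbitrarily small. Then choose a price that earns more than $(1-\lambda)^{l+1}$ at $x_l$. By the stochastic ordering, it earns at least as much at every $x\ge x_l$. Thus
$$
\inf_h\mathcal E(h)\le\lambda\{\pi_P(s)+1/n\},
$$
and Lemma 7(i) and Theorem 2(ii) give the result.

We turn to the lower bounds. For (a), take all laws on $\{0,\dots,d\}\times[0,1]$ under which $V=0$ when $X=0$. For (b), take those with monotone hazards. Both families are realized by the class of all functions with $h(0)=1$, which has pseudo-dimension $d$. For (c), take all stochastically ordered laws. In each case we apply Lemma 8 to a subfamily. Let $0<\gamma\le1/8$.

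For (a), put $v_j=1/4+j/(4d)$. Let $F_j^\pm$ give mass $v_j\pm\gamma$ to $1$ and the remaining mass to $v_j$. Prices at most $v_j$ have regret at least $\gamma$ under $F_j^+$, and all other prices have regret at least $\gamma$ under $F_j^-$. The divergence is at most
$$
\frac{4\gamma^2}{(v_j-\gamma)(1-v_j+\gamma)}\le37\gamma^2 .
$$
Taking $\gamma=200\varepsilon$ gives $m_{\mathcal A}\ge nd/(C\varepsilon^2)$.

For (c), use the same construction with $d=\lfloor1/(8\gamma)\rfloor$. Then $v_{j+1}-v_j\ge2\gamma$, so every $P_\sigma$ is stochastically ordered. This gives $m_{\mathcal A}\ge n/(C\varepsilon^3)$.

For (b), let $F_j^\pm$ have an atom at $1$ and, on $[0,1)$, the nondecreasing hazard
$$
\beta_\pm(v)=\begin{cases}2-8\gamma,&v<1/2\mp\gamma,\\ 2+8\gamma,&v\ge1/2\mp\gamma.\end{cases}
$$
The survival functions satisfy $S_\pm\ge e^{-3}$ on $[0,1]$. The revenue $pS_\pm(p)$ has derivative $S_\pm(p)\{1-p\beta_\pm(p)\}$. Moreover,
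$$
p\beta_+(p)\ge1+\gamma\ \text{ for }p\ge1/2-\gamma,\qquad p\beta_-(p)\le1-\gamma\ \text{ for }p<1/2+\gamma .
$$
Hence prices at least $1/2$ have regret at least $e^{-3}\gamma^2$ under $F_j^+$, and the other prices have regret at least $e^{-3}\gamma^2$ under $F_j^-$. The hazard form of the likelihood gives
$$
\mathrm{KL}(F_j^+\Vert F_j^-)=\int_0^1S_+\Big(\beta_+\log\frac{\beta_+}{\beta_-}-\beta_++\beta_-\Big)dv\le\int_0^1\frac{(\beta_+-\beta_-)^2}{\beta_-}\,dv\le512\gamma^3 .
$$
Taking $\gamma^2=200e^3\varepsilon$ gives $m_{\mathcal A}\ge nd/(C\varepsilon^{3/2})$. ∎

*Proof of Theorem 4.* Put $\ell=\log(2mn/\delta)$. Form shaded distributions by replacing each tail probability $q$, at positive values, by
$$
\big\{q-\sqrt{8q(1-q)\ell/m}-7\ell/m\big\}_+ .
$$
These distributions are bounded. Let $S_i'$, $\pi_i'$ and $\mathrm{OPT}'$ be their survival functions, profit functions and optimal revenue. Lemma 8 in the arXiv version of Guo et al. (2019) states that, for any product distribution, their auction has revenue at least $\mathrm{OPT}'$ with probability at least $1-\delta$. It remains to compare $\mathrm{OPT}'$ with $\mathrm{OPT}=\mathrm{OPT}_0$.

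By (6.1), $\mathrm{OPT}\le\sum_i\pi_i(0)<\infty$, and we may assume that $\mathrm{OPT}>0$. Since $\sqrt{8q\ell/m}\le\varepsilon q+2\ell/(\varepsilon m)$, the condition on $m$ gives
$$
S_i'\ge(1-\varepsilon)S_i-\varepsilon^2/n .
$$

As in the regular case (Devanur et al., 2016), we split prices at $H=\mathrm{OPT}/\varepsilon$. Put $t_i=S_i(H)$. Posting the price $H$ shows that $1-\prod_i(1-t_i)\le\varepsilon$. Hence $t_i\le\varepsilon$ and $\sum_it_i\le2\varepsilon$. For $p\le H$,
$$
(p-s)S_i(p)\le(1+2\varepsilon)\pi_i'(s)+2\varepsilon^2H/n .
$$
For $p>H$, (6.1) gives
$$
(p-s)S_i(p)\le\frac{Ht_i}{1-t_i}\le(H-s)S_i(H)+t_i(s+2\varepsilon H).
$$
Combining the two cases, for every $s\ge0$,
$$
\pi_i(s)-\pi_i'(s)\le2\varepsilon\pi_i'(s)+2\varepsilon^2H/n+t_i(s+2\varepsilon H). \tag{C.3}
$$

Cap the true values at a finite $M$, which can only decrease $\pi_i$. Denote the resulting optimal revenue by $\mathrm{OPT}^M$. Apply Lemma 5, with $c=0$, to the virtual values $Z_i$ of the capped distributions and $Z_i'$ of the shaded ones. We have $\mathbb E\tau_i\le\mathrm{OPT}^M+\mathrm{OPT}'$ and
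$$
\sum_i\mathbb E\,\pi_i'(\tau_i)\le\sum_i\mathbb E\{Z_i'-\max(0,Z_1',\dots,Z_{i-1}')\}_+=\mathrm{OPT}' .
$$
Therefore (C.3) yields
$$
\mathrm{OPT}^M-\mathrm{OPT}'\le2\varepsilon\,\mathrm{OPT}'+6\varepsilon\,\mathrm{OPT}+2\varepsilon(\mathrm{OPT}^M+\mathrm{OPT}').
$$

Any auction, run on the capped values, collects its original payments when no cap binds and nonnegative payments otherwise. By monotone convergence, $\liminf_{M\to\infty}\mathrm{OPT}^M\ge\mathrm{OPT}$. We conclude that $(1+4\varepsilon)\mathrm{OPT}'\ge(1-8\varepsilon)\mathrm{OPT}$, and hence $\mathrm{OPT}'\ge(1-12\varepsilon)\mathrm{OPT}$. ∎
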